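# A Short Consistency Proof for the Penalized MLE in Gaussian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Alexandrovich's theorem that a two-stage penalized maximum likelihood estimator for Gaussian hidden Markov models is strongly consistent. Counting pairs of close observations allows the normal densities to be truncated, and a submultiplicative Hellinger integral does the rest. No concentration inequality, mixing rate or earlier consistency theorem is used.

*Keywords:* Gaussian hidden Markov models, penalized maximum likelihood, consistency, U-statistics, Hellinger integral

## 1. Introduction

In a Gaussian hidden Markov model (HMM), an unobserved finite Markov chain selects the mean and the variance of each observation. The likelihood of such a model has no maximum, because one state can be centred at an observation and given an arbitrarily small variance.

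For independent samples from a mixture, this defect has been repaired by constraints (Hathaway [8]) and by penalties (Ciuperca et al. [6], Chen et al. [5], Chen and Tan [4], Tanaka [17]). Chen [3] gives a streamlined proof for the penalized estimator. It bounds the empirical distribution function on short intervals and splits the parameter space according to which variances are small.

For HMMs, Alexandrovich [1, Theorem 5] proved the consistency of a two-stage penalized estimator; see also his thesis [2]. We know of no other proof. His argument, written out for two states, follows the plan just described. The interval bound is derived from a mixing estimate and the Bernstein inequality of Merlevède et al. [14], and the second stage is referred to the consistency theorem of Leroux [12].

The proof below treats both stages and any number of states together. It rests on two observations.

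1. The sum $\sum_{i\ne j}|Y_i-Y_j|^{-1/2}$ is dominated by a U-statistic of the independent noise variables, whatever the hidden chain does. This one sum controls all intervals at once. It shows that truncating the normal densities at a high level costs little in the penalized likelihood.
2. The Hellinger integral between an envelope of truncated likelihoods and the true likelihood is submultiplicative in the sample size. If it is below one for a single sample size, it decays exponentially.

Several ingredients are borrowed. The covering argument is that of Wald [19] and Kiefer and Wolfowitz [10]. Bounding the mass of an interval by an energy is standard in potential theory (Mattila [13, Chapter 8]). Tanaka [17] already uses the fact that very short intervals contain at most one observation, under a penalty condition close to ours. Submultiplicativity of HMM likelihoods is exploited by Leroux [12] and by Douc et al. [7]. The latter also separate parameters by ergodic averages, but require a large deviations bound for them. Markov's inequality for the square root of a likelihood ratio is classical; see Wong and Shen [20] and, for independent HMM trajectories with known variance, Pham et al. [15]. For the exponential distinguishability of two fixed processes, compare Hiai et al. [9] and Kiefer and Sistla [11].

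## 2. The model and main results

Fix $K\ge1$. Let $\mathcal T$ be the set of $K\times K$ transition probability matrices (t.p.m.) and $\mathcal S$ the set of distributions on $\{1,\dots,K\}$. State $k$ has the parameter $\theta_k=(\mu_k,\sigma_k^2)\in\Lambda=\mathbb R\times(0,\infty)$ and the normal density $\varphi(y,\theta_k)$. We write $y_1^n=(y_1,\dots,y_n)$ and
$$\Theta^{full}=\mathcal T\times\Lambda^K,\qquad \Theta^{mix}=\mathcal S\times\Lambda^K .$$

**Definition 1.** Let $(X_i)$ be a stationary Markov chain with irreducible t.p.m. $\Phi_0$ and stationary distribution $\pi_0$. Let $(Z_i)$ be i.i.d. standard normal variables, independent of $(X_i)$. The observations of the *Gaussian HMM* are
$$Y_i=\mu_{0X_i}+\sigma_{0X_i}Z_i .$$
The true parameters of the HMM and of its marginal mixture are $\theta_0=(\Phi_0,\theta_{01},\dots,\theta_{0K})$ and $\theta_0^{mix}=(\pi_0,\theta_{01},\dots,\theta_{0K})$.

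All entries of $\pi_0$ are positive, so almost sure statements carry over to any other starting law of the chain. For a fixed $\alpha\in\mathcal S$, the two likelihoods are
$$L_n^{full}(\theta)=\sum_{x_1,\dots,x_n}\alpha_{x_1}\varphi(Y_1,\theta_{x_1})\prod_{i=2}^n\Phi_{x_{i-1}x_i}\varphi(Y_i,\theta_{x_i}),\qquad 
L_n^{mix}(\theta)=\prod_{i=1}^n\sum_{k=1}^K\pi_k\varphi(Y_i,\theta_k).$$

**Definition 2.** A *penalty function* is a real function $p_n(\theta)=\sum_k\tilde p_n(\sigma_k^2)$ such that

- **(P1)** $\tilde p_n(\sigma^2)=o(n)$ for each fixed $\sigma>0$;
- **(P2)** for some sequence $r_n=o(n)$ and all large $n$, we have $\tilde p_n(\sigma^2)+\log^+(1/\sigma)\le r_n$ for all $\sigma>0$.

This includes every penalty of [1, Definition 2]. Indeed, that definition requires (P1), $\sup\tilde p_n^+=o(n)$, and, for large $n$,
$$\tilde p_n(\sigma^2)\le\sqrt n(\log n)^2\log\sigma^2\qquad\text{when }\sigma^2<cn^{-2}.$$
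In this range the left side of (P2) is negative for large $n$. Outside it, $\log^+(1/\sigma)=O(\log n)$.

**Definition 3.** Let $\delta\in(0,\infty]$ and $\nu(\theta)=(\mu_1,\dots,\mu_K,\sigma_1^2,\dots,\sigma_K^2)$. The first-stage estimator $\hat\theta_n^{pIMLE}$ maximizes $\log L_n^{mix}+p_n$ over $\Theta^{mix}$. The *penalized MLE* $\hat\theta_n^{pMLE}$ maximizes $\log L_n^{full}+p_n$ over
$$\{\theta\in\Theta^{full}:\ \|\nu(\theta)-\nu(\hat\theta_n^{pIMLE})\|_2\le\delta\}.$$
In each stage it is enough to come within $o(n)$ of the supremum.

**Definition 4.** Two elements of $\Theta^{full}$ are *equivalent* if they give the same law to the stationary process $(\theta_{X_i})$. A sequence converges to $\theta_0$ in the *quotient topology* if each open set containing the class of $\theta_0$ contains the classes of all but finitely many terms.

**Theorem 5.** *Let $\Phi_0$ be irreducible and let $\theta_{01},\dots,\theta_{0K}$ be distinct. For every $\alpha$, every penalty function and every $\delta\in(0,\infty]$, the estimator $\hat\theta_n^{pMLE}$ converges to $\theta_0$ in the quotient topology almost surely.*

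This is Theorem 5 of [1] for a larger class of penalties. It includes periodic chains, and values of $\delta$ for which the second stage can approach zero variance.

Distinctness is not listed in [1], but it is used there when the first stage is taken to recover all $K$ state parameters. It cannot be omitted: Appendix A shows that the statement is false without it.

## 3. Proofs

Besides basic measure theory we use three standard facts.

- **(F1)** *Strong law for U-statistics* (Serfling [16, Section 5.4]). If $(Z_i)$ is i.i.d. and $h$ is symmetric with $\mathbb E|h(Z_1,Z_2)|<\infty$, then $\frac1{n(n-1)}\sum_{i\ne j\le n}h(Z_i,Z_j)\to\mathbb Eh(Z_1,Z_2)$ a.s.
- **(F2)** *Ergodic theorem* (with Leroux [12, Lemma 1]). In an HMM with a finite irreducible chain and any starting law, $\frac1n\sum_{i\le n}g(Y_i,Y_{i+1})$ converges a.s. to the stationary mean of $g$, provided that of $g^+$ is finite.
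- **(F3)** *Distinct normal densities are linearly independent* (Teicher [18]). Indeed, in a nontrivial combination, the term with lexicographically largest $(\sigma^2,\mu)$ dominates as $y\to+\infty$.

Let $[\theta]$ be the finite set of parameters obtained from $\theta$ by relabelling the states. If $\Phi$ is irreducible and the $\theta_k$ are distinct, the law of $(\theta_{X_i})$ determines $\theta$ up to labels, so the class of $\theta$ is $[\theta]$. Such parameters form an open set containing $\theta_0$. It therefore suffices to show that the distance from $\hat\theta_n^{pMLE}$ to $[\theta_0]$ tends to zero.

In statements that concern both stages, $(\Theta,L_n,\theta_0)$ stands for either $(\Theta^{full},L_n^{full},\theta_0)$ or $(\Theta^{mix},L_n^{mix},\theta_0^{mix})$.

### 3.1. Preliminary results

We compactify $\Theta$ to $\bar\Theta$ by replacing $\Lambda$ with $[-\infty,\infty]\times[0,\infty]$. A state with $\theta_k\notin\Lambda$ is called *degenerate*, and we set $\varphi(\cdot,\theta_k)=0$ for it. On $\Lambda$ we have
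$$\varphi(y,\mu,\sigma^2)\le\min\Big\{\frac1\sigma,\ \frac1{|y-\mu|},\ \frac{\sigma}{(y-\mu)^2}\Big\}.$$
Hence the extended function $\varphi(y,\cdot)$ is continuous at $(\mu,\sigma^2)$ whenever $y\ne\mu$.

For $\theta\in\bar\Theta$, define $q_n(\theta;y_1^n)$ by the formula for $L_n$, where in the HMM case every $\alpha_k$ is replaced by $1$. Thus $L_n(\theta)\le q_n(\theta;Y_1^n)$. In the HMM case, the true density of $Y_1^n$ is at most $q_n(\theta_0;\cdot)$.

For $M\in[1,\infty]$, define $q_n^M$ in the same way with $\min(\varphi,M)$ in place of $\varphi$. Then
$$q_n^M\le KM^n,\qquad q^M_{j+l}(\theta;y_1^{j+l})\le q_j^M(\theta;y_1^j)\,q_l^M(\theta;y_{j+1}^{j+l}).\tag{1}$$
For the second inequality, bound the transition probability between the two blocks by $1$. In the mixture case it is an equality. Finally, put
$$A_m(\theta)=\int_{\mathbb R^m}\sqrt{q_m(\theta;y)\,q_m(\theta_0;y)}\,dy .$$

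**Lemma 6.** *Let $\theta\in\bar\Theta\setminus[\theta_0]$. Then $A_m(\theta)<1$ for some $m$, and in the mixture case for $m=1$.*

*Proof.* Let $G_k$ be the normal law with parameter $\theta_k$, or the point mass at $0$ if state $k$ is degenerate. Define $G_{0k}$ likewise. For $\pi\in\mathcal S$,
$$\sum_k\pi_kG_k=\sum_k\pi_{0k}G_{0k}\quad\Longrightarrow\quad \pi_k=\pi_{0k},\ \theta_k=\theta_{0k}\text{ for all }k\text{, after relabelling.}\tag{2}$$
Indeed, the true mixture has no atom, so degenerate states have weight zero. By (F3), each of the $K$ distinct laws $G_{0k}$ then occurs among $G_1,\dots,G_K$ with total weight $\pi_{0k}>0$, and hence occurs exactly once.

In the mixture case, the Cauchy–Schwarz inequality gives $A_1(\theta)\le1$. Equality forces $q_1(\theta)=q_1(\theta_0)$ a.e., which (2) excludes.

In the HMM case, let $Q_\theta$ be the law on $\mathbb R^{\mathbb N}$ of the observations with t.p.m. $\Phi$, state-dependent laws $G_k$ and uniform starting law. The hidden chain a.s. enters a closed communicating class. By (F2), the empirical distribution of the pairs $(y_i,y_{i+1})$ therefore converges weakly, $Q_\theta$-a.s., to
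$$\sum_{k,l}\pi_k\Phi_{kl}\,G_k\otimes G_l,$$
where $\pi$ is the stationary distribution of the class entered. Under $Q_{\theta_0}$ the limit is $\sum_{k,l}\pi_{0k}\Phi_{0,kl}\,G_{0k}\otimes G_{0l}$.

Suppose the two limits agree for some $\pi$. Comparing first marginals, we obtain the conclusion of (2). The products $G_{0k}\otimes G_{0l}$ are linearly independent by (F3), and every $\pi_{0k}$ is positive, so also $\Phi=\Phi_0$. This contradicts $\theta\notin[\theta_0]$. Hence $Q_\theta$ and $Q_{\theta_0}$ are mutually singular.

Approximating a separating event by a cylinder set, we find $m$ and a Borel set $B\subset\mathbb R^m$ such that $Q_\theta(y_1^m\in B)$ and $Q_{\theta_0}(y_1^m\notin B)$ are both below $(2K)^{-2}$. The measure $q_m(\theta;y)\,dy$ is at most $K$ times the $m$-dimensional marginal of $Q_\theta$, and likewise for $\theta_0$. The Cauchy–Schwarz inequality on $B$ and on its complement gives
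$$A_m(\theta)\le K\sqrt{Q_\theta(y_1^m\in B)}+K\sqrt{Q_{\theta_0}(y_1^m\notin B)}<1.\qquad\square$$

### 3.2. The contribution of points near degenerate components

The next lemma shows that, apart from one observation which the penalty pays for, very large density values contribute little.

**Lemma 7.** *There is a constant $C$ such that almost surely, for all large $n$ and simultaneously for all $\theta\in\Theta$ and $M\ge1$,*
$$L_n(\theta)\,e^{p_n(\theta)}\le q_n^M(\theta;Y_1^n)\,\exp\big(4KCM^{-1/4}n+Kr_n\big).$$

*Proof.* Whatever the hidden states are, $|Y_i-Y_j|^{-1/2}\le h(Z_i,Z_j)$, where
$$h(z,z')=\sum_{k,l}|\mu_{0k}+\sigma_{0k}z-\mu_{0l}-\sigma_{0l}z'|^{-1/2}.$$
This kernel is symmetric. It is integrable because $\mathbb E|W|^{-1/2}<\infty$ for every nondegenerate normal variable $W$. Put $C^2=1+\mathbb Eh(Z_1,Z_2)$. By (F1), almost surely for all large $n$,
$$\sum_{i\ne j\le n}|Y_i-Y_j|^{-1/2}\le C^2n^2.\tag{3}$$
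The rest of the proof is deterministic.

Fix $k$ and let $N(t)=\#\{i\le n:\varphi(Y_i,\theta_k)>t\}$. The set $\{y:\varphi(y,\theta_k)>t\}$ is an interval of length at most $1/t$. Each ordered pair of observations in it contributes at least $\sqrt t$ to (3). Thus $N(t)(N(t)-1)\sqrt t\le C^2n^2$, and so
$$N(t)\le1+Cn\,t^{-1/4}.$$
Since $N(t)=0$ for $t\ge1/\sigma_k$, we obtain
$$\sum_{i=1}^n\log^+\frac{\varphi(Y_i,\theta_k)}M=\int_M^\infty N(t)\,\frac{dt}t\le\log^+\frac1{\sigma_k}+4CM^{-1/4}n.\tag{4}$$

For every state $x$,
$$\varphi(Y_i,\theta_x)\le\min\{\varphi(Y_i,\theta_x),M\}\,\exp\Big(\sum_{k=1}^K\log^+\frac{\varphi(Y_i,\theta_k)}M\Big),$$
and the exponential factor does not depend on $x$. Insert this into $q_n(\theta;Y_1^n)\ge L_n(\theta)$, and apply (4) and (P2) for each $k$. $\square$

### 3.3. Proof of Theorem 5

We first bound the penalized likelihood near an arbitrary point of $\bar\Theta$.

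**Lemma 8.** *Let $\theta\in\bar\Theta$ and $a>A_m(\theta)$, with $m=1$ in the mixture case. Then $\theta$ has an open neighbourhood $U$ such that almost surely*
$$\limsup_{n\to\infty}\frac1n\log\frac{\sup_{U\cap\Theta}L_ne^{p_n}}{q_n(\theta_0;Y_1^n)}\le\frac2m\log a.$$

*Proof.* Choose $b$ with $A_m(\theta)<b<a$, and then a finite $M\ge1$ with $4KCM^{-1/4}\le\frac2m\log(a/b)$. For a neighbourhood $U$ of $\theta$, put
$$g_n(y)=\sup_{\theta'\in U\cap\Theta}q_n^M(\theta';y),\qquad I_n=\int\sqrt{g_n(y)\,q_n(\theta_0;y)}\,dy,\qquad R_n=\frac{g_n(Y_1^n)}{q_n(\theta_0;Y_1^n)}.$$
The function $g_n$ is lower semicontinuous and bounded by $KM^n$, and $\sqrt{q_n(\theta_0;\cdot)}$ is integrable. Hence $I_n<\infty$.

As $U$ shrinks to $\theta$, we have $g_m(y)\to q_m^M(\theta;y)\le q_m(\theta;y)$ for almost every $y$. By dominated convergence we can fix $U$ with $I_m<b$. By Lemma 7 and the choice of $M$, it remains to prove
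$$\limsup_{n\to\infty}\frac1n\log R_n\le\frac2m\log b\quad\text{a.s.}\tag{5}$$

In the mixture case, $\mathbb E\sqrt{R_1}=I_1<\infty$. By (F2) and Jensen's inequality,
$$\frac1n\log R_n\le\frac1n\sum_{i=1}^n\log\frac{g_1(Y_i)}{q_1(\theta_0;Y_i)}\longrightarrow\mathbb E\log R_1\le2\log I_1<2\log b.$$

In the HMM case, both $g_n$ and $q_n(\theta_0;\cdot)$ inherit the second inequality in (1). Fubini's theorem gives $I_{j+l}\le I_jI_l$, so $I_n\le c\,b^{n/m}$ for some constant $c$. The density of $Y_1^n$ is at most $q_n(\theta_0;\cdot)$, so $\mathbb E\sqrt{R_n}\le I_n$. Markov's inequality yields
$$\mathbb P\big(\sqrt{R_n}>n^2b^{n/m}\big)\le c\,n^{-2},$$
and (5) follows from the Borel–Cantelli lemma. $\square$

*Proof of Theorem 5.* Let $V\subset\bar\Theta$ be an open set containing $[\theta_0]$. By Lemma 6, Lemma 8 applies with some $a<1$ at each point of the compact set $\bar\Theta\setminus V$. A finite subcover gives $\eta>0$ such that almost surely, for all large $n$,
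$$\sup_{\Theta\setminus V}L_ne^{p_n}\le e^{-\eta n}q_n(\theta_0;Y_1^n).$$
Let $V$ shrink to $[\theta_0]$ along a sequence. We conclude that, almost surely, every sequence $\vartheta_n\in\Theta$ satisfying
$$\log L_n(\vartheta_n)+p_n(\vartheta_n)\ge\log q_n(\theta_0;Y_1^n)-o(n)\tag{6}$$
converges to $[\theta_0]$. We verify (6) for the two stages in turn.

*Step 1.* In the mixture case, $q_n(\theta_0^{mix};Y_1^n)=L_n^{mix}(\theta_0^{mix})$. By (P1), the constant sequence $\theta_0^{mix}$ satisfies (6), and hence so does $\hat\theta_n^{pIMLE}$. Thus $\hat\theta_n^{pIMLE}$ converges to $[\theta_0^{mix}]$.

*Step 2.* By Step 1, for large $n$ the feasible set of the second stage contains the true state parameters in some order, together with every t.p.m. Label the true states in that order. This changes neither $q_n(\theta_0;\cdot)$ nor $p_n(\theta_0)$.

Let $\theta_n^*$ be the feasible point with these state parameters and with transition probabilities
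$$\Big(1-\frac1n\Big)\Phi_{0,kl}+\frac1{nK}.$$
In $L_n^{full}(\theta_n^*)$, keep only the paths that start in one fixed state with $\alpha_{x_1}\ge1/K$. Bound the first transition probability below by $1/(nK)$ and the others by $(1-1/n)\Phi_{0,kl}$. Using $(1-1/n)^{n-2}\ge e^{-1}$ and then (1), we get
$$L_n^{full}(\theta_n^*)\ge\frac{\min_k\varphi(Y_1,\theta_{0k})}{eK^2n}\,q_{n-1}(\theta_0;Y_2^n)\ge\frac{\min_k\varphi(Y_1,\theta_{0k})}{eK^2n\,q_1(\theta_0;Y_1)}\,q_n(\theta_0;Y_1^n).$$
The last prefactor does not depend on the labelling, and its logarithm is $o(n)$. Also $p_n(\theta_n^*)=p_n(\theta_0)=o(n)$. So $\theta_n^*$ satisfies (6), and hence so does $\hat\theta_n^{pMLE}$. It therefore converges to $[\theta_0]$. $\square$

## 4. Conclusion

The unbounded likelihood is controlled by the single estimate (3), which uses nothing about the hidden chain. After truncation, degenerate and regular parameters are excluded by the same argument, so the parameter space need not be split by the size of the variances.

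The proof also shows that the first stage is not needed for consistency, since $\delta=\infty$ is allowed, and that a penalty as mild as $\tilde p_n(\sigma^2)=-\log^+(1/\sigma)$ suffices. As in [1], only univariate observations are treated.

## A. Repeated state parameters

This appendix is not used in the proof of Theorem 5. It shows that the distinctness assumption cannot be dropped, even for exact maximizers.

**Proposition 9.** *There are a Gaussian HMM with irreducible, aperiodic $\Phi_0$ and $\theta_{01}=\theta_{02}$, and a penalty satisfying all conditions of [1, Definition 2], for which $\hat\theta_n^{pMLE}$ is inconsistent for every finite $\delta$.*

*Proof.* Take $K=3$ and
$$\theta_{01}=\theta_{02}=(0,1),\qquad\theta_{03}=(1,1),\qquad\Phi_0=\begin{pmatrix}0&1&0\\0&0&1\\ \frac12&0&\frac12\end{pmatrix},$$
so that $\pi_0=(\frac14,\frac14,\frac12)$. In the process $(\theta_{0X_i})$, the value $(0,1)$ occurs in runs of length exactly two, which no two-state chain can produce. Every parameter equivalent to $\theta_0$ therefore uses all three states, and all its variances equal $1$.

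Start with the penalty $\tilde p_n^*(v)=-1/(nv)$, which satisfies the conditions of [1], and put
$$D_n=\sup_{\Theta^{mix}}\big(\log L_n^{mix}+p_n^*\big)-\log L_n^{mix}(\theta_0^{mix}).$$
Lemmas 7 and 8 do not use distinctness, and $A_1\le1$ on $\bar\Theta^{mix}$. By compactness, $D_n^+/n\to0$ a.s. So there are constants $\beta_n\ge1$ with $\beta_n=o(n)$ and $\mathbb P(D_n<\beta_n-3)\to1$.

Let $\psi$ be smooth, with $0\le\psi\le\psi(0)=1$ and support in $[-1,1]$. Use the penalty
$$\tilde p_n(v)=-\frac1{nv}+\beta_n\psi(v-n).$$
The added term is uniformly $o(n)$ and eventually vanishes on every bounded set, so the conditions of [1] still hold.

Exact maximizers exist in both stages. Indeed, $L_ne^{p_n}$ extends continuously to $\bar\Theta$ and vanishes where some variance is zero. This settles the second stage, whose feasible set is bounded. In the first stage, the objective does not decrease if a state with infinite variance is replaced by $(0,n)$, or an infinite mean by $0$.

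The mixture with weights $(\frac12,0,\frac12)$ and state parameters $(0,1),(0,n),(1,1)$ has first-stage objective at least $\log L_n^{mix}(\theta_0^{mix})+\beta_n-3$. Any mixture whose variances are all at most $n-1$ has objective at most $\log L_n^{mix}(\theta_0^{mix})+D_n$. With probability tending to one, $\hat\theta_n^{pIMLE}$ therefore has a variance above $n-1$, and $\hat\theta_n^{pMLE}$ has one above $n-1-\delta$. For large $n$ it then lies outside the open set $\{\max_k\sigma_k^2<2\}$, which contains the class of $\theta_0$. $\square$
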